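\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bN{\mathbb{N}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\X{\mathcal{X}}
\def\D{\mathcal{D}}
\def\bV{\bar V}
\def\eps{\varepsilon}

\begin{document}
\title{A Duality between Recurrence and Dissipativity\\
for Effectively Elliptic Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diffusions with Lipschitz coefficients and controlled drift and
volatility. They are either uniformly elliptic, or consist of a uniformly
elliptic component coupled to a dissipative one with additive noise, possibly
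of infinite dimension. We prove that such a system satisfies a geometric
Foster--Lyapunov condition, uniformly in the control, if and only if its
diffusion matrix has a Lipschitz square root for which solutions with the same
noise and control contract exponentially, in the mean of a suitable metric.
One additional Brownian motion suffices, and the laws of the controlled process
are unchanged. For weakly dissipative drifts the metric can be taken locally
comparable to $|x-y|^p$, for any prescribed $p\in(0,1)$. In general neither the
additional Brownian motion nor the restriction $p<1$ can be removed. In the
elliptic case with $C^1$ coefficients, we show that contraction in a metric
comparable to $|x-y|$ is equivalent to unique bounded solvability of the
infinite horizon adjoint BSDE for all controls, initial states and bounded
predictable cost gradients.
\end{abstract}

\section{Introduction}

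In the strong formulation of ergodic control, two initial states or two
controls are compared by solving the state equation twice with the same noise.
Over an infinite horizon, this is useful only if the state forgets its past
along each path. For this reason the drift is commonly assumed to be strongly
dissipative (see, e.g.\ \cite{CF,CFP,CGT,OTV}). Cohen and Fedyashov \cite{CF}
argue from this assumption to exponential ergodicity, and propose a duality
between it and the solvability of the adjoint BSDE. They leave open how weakly
dissipative drifts could be treated in the strong formulation.

Weakly dissipative systems are usually studied through their laws: by a change
of measure \cite{DHT}, by restricting to feedback controls \cite{MZ}, or by
couplings built for one pair of solutions at a time \cite{Eberle,HMS}. These
methods do not produce a single equation all of whose solutions approach each
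other, and the given equation need not have this property.

We show that such an equation exists nevertheless. An ergodic cost depends only
on the joint law of state and control, and so involves the volatility $\sigma$
only through $\sigma\sigma^\top$. We may therefore choose another square root
of this matrix. We work with Lipschitz systems that are uniformly elliptic
except for a dissipative component (Assumption \ref{A}), and prove the
following.
\begin{itemize}
\item A geometric Foster--Lyapunov condition holds uniformly in the control if
and only if, for some square root and some suitable metric $d$,
\[
 \bE\, d(X^{x,u}_t,X^{y,u}_t)\le e^{-ct}d(x,y)
 \qquad\text{for all $x,y,t$ and all predictable $u$}
\]
(Theorem \ref{main}). The square root is explicit, has one more column than
$\sigma$, and is as close to $(\sigma\,|\,0)$ in the uniform norm as we wish.
For a weakly dissipative drift, $d$ can be made locally comparable to $|x-y|^p$
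for any given $p\in(0,1)$.
\item For elliptic systems with $C^1$ coefficients, the adjoint BSDE is well
posed, in the sense of Section \ref{sadj}, if and only if $d$ can be taken
comparable to $|x-y|$ (Theorem \ref{adjoint}).
\item There are elliptic systems for which the extra column is necessary, and
for which no square root achieves $p=1$ (Theorem \ref{sharp}).
\end{itemize}
Thus weakly dissipative systems of this class can always be given the pathwise
stability that the strong formulation calls for. They cannot always be given a
well posed classical adjoint, and we do not prove a maximum principle.

It has long been known that flows with the same generator may have different
stability properties; see Baxendale \cite{Bax} and Lemaire, Pag\`es and Panloup
\cite{LPP}. The closest work we know is that of Gess, Gvalani and Hu
\cite{GGH}, who consider the question of choosing a synchronising square root
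for uncontrolled Langevin dynamics on the torus. For a \emph{given} noise,
criteria for synchronisation and contraction can be found in \cite{FGS,KLS}.
Our contribution is the equivalence with recurrence, uniformly over controls
and including degenerate and infinite dimensional systems, with the optimal
number of noises and the optimal range of $p$. Three ideas are borrowed.
Stabilisation by multiplicative It\^o noise goes back to Khasminskii
\cite{Khas}. Our small, rapidly oscillating column is modelled on Kuiper's
corrugations \cite{Kuiper}. The passage from local to global contraction
follows the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite{HMS}.

The paper proceeds as follows. Section 2 gives the setting, and Section 3
constructs the square root. Section 4 establishes local contraction and
irreducibility for pairs of solutions, and then the main result. Section 5
turns to the ergodic cost, the adjoint BSDE and the counterexamples. Section 6
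concludes.

\section{Setup}

\subsection{The forward dynamics}

Let $H$ be a separable Hilbert space, possibly $\{0\}$, and let $\U$ be a
Polish space. The state $X=(\xi,\eta)$ takes values in $\X=\bR^n\times H$ and
is the mild solution of
\begin{equation}\label{sde}
\begin{split}
 d\xi_t&=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\\
 d\eta_t&=\big(A\eta_t+f(X_t,u_t)\big)\,dt+G\,d\bar W_t .
\end{split}
\end{equation}
Here $W$ is an $n$-dimensional Brownian motion and $\bar W$ is an independent
cylindrical one. The operator $G$ may vanish. Matrices carry the
Hilbert--Schmidt norm. The following is assumed throughout.

\begin{assumption}[Effective ellipticity]\label{A}
There are constants $K\ge1$ and $k>0$ such that:
\begin{enumerate}[(i)]
\item The maps $b,\sigma,f$ are Borel and $K$-Lipschitz in $x$, and
$|b(0,u)|+|f(0,u)|\le K$.
\item The $n\times n$ matrix $\sigma$ is invertible, with $|\sigma|\le K$ and
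$|\sigma^{-1}|\le K$.
\item The operator $A$ generates a strongly continuous contraction semigroup,
and $\int_0^te^{(t-s)A}G\,d\bar W_s$ is a continuous $H$-valued Gaussian
process.
\item For all $\xi,\eta,u$ and all $e$ in the domain of $A$,
\[
 \langle Ae+f(\xi,\eta+e,u)-f(\xi,\eta,u),e\rangle\le-k|e|^2 .
\]
\end{enumerate}
\end{assumption}

\begin{remark}
If $H=\{0\}$, then (iii) and (iv) are void and we have a uniformly elliptic
system, as in \cite{CF}. The kinetic equation $dq=\dot q\,dt$,
$d\dot q=F(q,\dot q,u)dt+\sigma(q,\dot q,u)dW$ is included by taking
$\xi=q+\dot q$ and $\eta=q$. So is the heat equation on an interval with
space--time white noise and a controlled Lipschitz nonlinearity. There $\xi$
consists of the first $n$ Fourier modes, with $n$ so large that the next
eigenvalue exceeds the Lipschitz constant.
\end{remark}

A \emph{control} is a predictable $\U$-valued process, on any filtered space
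that satisfies the usual conditions and carries the Brownian motions. We write
$X^{x,u}$, or just $X^x$, for the unique solution started at $x$. An estimate
valid for all initial points and controls also holds conditionally on $\F_t$,
by passing to regular conditional laws (compare \cite{CTT}). We use this
without further comment.

Suppose $\eta,\tilde\eta$ solve the second equation in (\ref{sde}) with the
same noise and control, and with inputs $\xi,\tilde\xi$. The noise cancels in
their difference. The usual energy estimate, justified by resolvent
approximation, then gives
\begin{equation}\label{memory}
 |\eta_t-\tilde\eta_t|\le e^{-kt}|\eta_0-\tilde\eta_0|
 +K\int_0^te^{-k(t-s)}|\xi_s-\tilde\xi_s|\,ds .
\end{equation}

\subsection{The problem}

The ergodic control problem is to minimise
\[
 J(x,u)=\limsup_{T\to\infty}\frac1T\,\bE\int_0^TL(X^{x,u}_t,u_t)\,dt .
\]

\begin{definition}
A \emph{realisation with $m$ noises} is a Borel map
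$\Sigma:\X\times\U\to\bR^{n\times m}$, Lipschitz in $x$ uniformly in $u$, with
$\Sigma\Sigma^\top=\sigma\sigma^\top$. Its dynamics are (\ref{sde}) with
$\sigma\,dW$ replaced by $\Sigma\,d\tilde W$, where $\tilde W$ is an
$m$-dimensional Brownian motion.
\end{definition}

All realisations produce the same set of laws of $(X,u)$, and hence the same
optimal value. Indeed, $Q=\sigma^{-1}\Sigma$ has orthonormal rows. Given a
solution for $\Sigma$, put $dW=Q\,d\tilde W$. Given a solution for $\sigma$,
put $d\tilde W=Q^\top dW+(I-Q^\top Q)\,d\hat W$, with $\hat W$ a new
independent Brownian motion. In both cases L\'evy's theorem applies. The joint
law of $(X^{x,u},X^{y,u})$, on the other hand, does depend on the realisation.

We compare one property of the laws with one property of the realisation.

\begin{definition}\label{rec}
The system is \emph{exponentially recurrent} if there are $q>0$,
$\gamma\in(0,1)$, $C<\infty$ and a Borel function $V$, bounded on bounded sets,
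such that
\[
 V(x)\ge1+|x|^q,\qquad \bE V(X^{x,u}_1)\le\gamma V(x)+C
 \qquad\text{for all $x$ and $u$.}
\]
\end{definition}

\begin{definition}
A realisation is \emph{metrically dissipative} if there are $c>0$, $p\in(0,1]$
and a continuous metric $d$ on $\X$, bounded on bounded sets, such that
$d(x,y)\ge|x-y|^p$, $\sup_u\bE\,d(X^{0,u}_1,0)<\infty$, and
\begin{equation}\label{contr}
 \bE\, d(X^{x,u}_t,X^{y,u}_t)\le e^{-ct}d(x,y)
 \qquad\text{for all $x,y,u$ and $t\ge0$.}
\end{equation}
\end{definition}

If $H=\{0\}$, $\sigma$ is constant and $d(x,y)=|x-y|$, then (\ref{contr}) is
exactly strong dissipativity of the drift:
$\langle b(x,u)-b(y,u),x-y\rangle\le-c|x-y|^2$.

\begin{remark}
For an uncontrolled elliptic diffusion, Definition \ref{rec} is equivalent to
$V$-uniform exponential ergodicity for some locally bounded $V$. Bounded sets
are small, so this is \cite[Theorem 16.0.1]{MT}, except for the growth of $V$.
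That growth is automatic. Since
$\bE(1+|X_t^x|^2)^{-1}\le e^{Ct}(1+|x|^2)^{-1}$, the law of $X^x_t$ is far from
equilibrium at time $t=\eps\log|x|$, for small $\eps$ and large $|x|$. So $V$
is at least a positive multiple of a power of $|x|$.
\end{remark}

We call the drift \emph{weakly dissipative} if, for some $\lambda>0$ and $C$,
\[
 \langle b(x,u),\xi\rangle+\langle A\eta+f(x,u),\eta\rangle\le-\lambda|x|^2+C
\]
for all $u$ and all $x=(\xi,\eta)$ with $\eta$ in the domain of $A$.

\begin{lemma}\label{weak}
If the drift is weakly dissipative then, for every $q\ge1$, Definition
\ref{rec} holds with $V=1+|x|^q$ and $\gamma=e^{-\lambda q/4}$.
\end{lemma}

\begin{proof}
Let $O_t=(\int_0^t\sigma\,dW,\int_0^te^{(t-s)A}G\,d\bar W_s)$. The process
$X-O$ solves an equation without noise, and the energy estimate gives
$\frac{d}{dt}|X-O|^2\le-\lambda|X-O|^2+C(1+|O|^2)$ in integrated form. Hence
$|X_1|\le e^{-\lambda/2}|x|+\Xi$, where $\Xi=C(1+\sup_{t\le1}|O_t|)$. Every
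moment of $\Xi$ is bounded uniformly in $x$ and $u$. Finally,
$(e^{-\lambda/2}|x|+\Xi)^q\le e^{-\lambda q/4}|x|^q+C_q\Xi^q$.
\end{proof}

\section{Changing the noise}

\subsection{Illustration in one dimension}

Take $n=1$, $H=\{0\}$, $\sigma=1$ and $b$ smooth in $x$. The row
$\Sigma(x)=(\cos Nx,\sin Nx)$ is a realisation, familiar from flows on the
circle and torus \cite{Bax}. The derivative $w_t=\partial_xX^x_t$ satisfies
$dw=b_xw\,dt+Nw\,dB$ for a scalar Brownian motion $B$, and so
\[
 \bE|w_t|^p\le\exp\big\{\big(pK-\tfrac12p(1-p)N^2\big)t\big\}.
\]
For $p<1$ and large $N$, the noise overcomes any expansion caused by the drift.
For $p=1$ the gain disappears.

This choice has two defects. It does not act on the difference of two points at
distance $2\pi/N$, and repeating it in each coordinate would cost $n$ extra
noises. We instead use a single extra column, which oscillates in every
coordinate and also vanishes only at the origin. Its derivative now has zeros,
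so an averaging argument will be needed.

\subsection{General case}

Let $h(y)=\arctan y+\sin y$. Then $|h|\le3$, $|h'|\le2$ and $|h''|\le2$, and
for some $c>0$,
\begin{equation}\label{h}
 y\,h(y)\ge c\min(|y|,y^2),\qquad
 |h'(y)|\ge\tfrac3{10}\quad\text{whenever }|\cos y|\ge\tfrac12 .
\end{equation}
For the first bound, note that $h$ is odd, $h\ge\arctan$ on $[0,\pi]$, and
$\arctan\pi>1$. For the second, note that $\cos y\le-\frac12$ forces $|y|>2$.

For large $N$ and $0<\ell\le N^{-2}$, define
\begin{equation}\label{Sigma}
 \chi(\xi)=N\ell\,\big(h(\xi_i/\ell)\big)_{i\le n},\quad
 \vartheta=\sigma^{-1}\chi,\quad
 \tilde\sigma=\sigma\,(I-\vartheta\vartheta^\top)^{1/2},\quad
 \Sigma=(\tilde\sigma\,|\,\chi).
\end{equation}
We have $|\vartheta|\le CN\ell\le C/N\le\frac12$ and
$\tilde\sigma\tilde\sigma^\top=\sigma\sigma^\top-\chi\chi^\top$. Thus $\Sigma$
is a realisation with $n+1$ noises, and $|\Sigma-(\sigma\,|\,0)|\le CN\ell$.

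The Lipschitz constant of $\vartheta$ is at most $CN$, so that of
$\vartheta\vartheta^\top$ is at most $CN^2\ell\le C$. Therefore
\emph{$\tilde\sigma$ is Lipschitz with a constant independent of $N$ and
$\ell$}. We write the new equation as
\[
 d\xi_t=b(X_t,u_t)\,dt+\tilde\sigma(X_t,u_t)\,dW_t+\chi(\xi_t)\,dB_t ,
\]
where $B$ is the additional scalar Brownian motion.

\section{Structural properties of the new forward process}

Lemmas \ref{local} and \ref{access} below concern the realisation
(\ref{Sigma}). They use no recurrence, and their constants do not depend on the
control.

\subsection{Contraction of nearby solutions}

\begin{lemma}\label{local}
Let $\nu\in(\frac23,1)$. There are $N$, $T\in\bN$ and $\Lambda\ge1$ with the
following properties.
\begin{enumerate}[(i)]
\item $\bE|X^x_T-X^y_T|^\nu\le\Lambda|x-y|^\nu$ for all $\ell\le N^{-2}$ and
all $x,y$.
\item Given a bounded set $\mathcal B\subset\X$, for every sufficiently small
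$\ell$ there is $\rho>0$ such that
\[
 \bE|X^x_T-X^y_T|^\nu\le\tfrac14|x-y|^\nu
 \qquad\text{whenever $x\in\mathcal B$ and $|x-y|\le\rho$.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Here $C$ depends only on $n,K,k$ and $\nu$. Let $x\ne y$ and $v=\xi^x-\xi^y$.
Define $r\ge0$ by
\[
 \dot r=-kr+K|v|,\qquad r_0=|\eta^x_0-\eta^y_0|,
\]
and put $z=(v,r)\in\bR^{n+1}$. By (\ref{memory}), $|X^x_t-X^y_t|\le|z_t|$, with
equality at $t=0$. Hence
\[
 dv=\mu\,dt+S\,dW+w\,dB,\qquad |\mu|+|S|\le C|z|,\qquad w_i=\beta_iv_i,
\]
where $\beta_i=N\int_0^1h'((\xi^x_i-\tau v_i)/\ell)\,d\tau$ and
$|\beta_i|\le2N$. All coefficients of $z$ are bounded by $CN|z|$. So $z$ never
vanishes, and for every $T$,
\begin{equation}\label{crude}
 \bE\sup_{t\le T}|z_t|^2\le\Lambda^2|x-y|^2 ,
\end{equation}
where $\Lambda\ge1$ depends on $N$ and $T$ but not on $\ell$. This gives (i).

For (ii) we build a supermartingale from the functions
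\[
 F_0(z)=(r^2+N^{-4}|v|^2)^{\nu/2},\qquad
 F_i(z)=(v_i^2+N^{-2}|z|^2)^{\nu/2}\quad(1\le i\le n).
\]
Write $\D$ for the drift given by It\^o's formula. The functions are
homogeneous of degree $\nu$, so we state the estimates at $|z|=1$, treating
$\beta_i$ and $\xi^x$ as parameters.

\medskip\noindent\textbf{(Step 1): the dissipative component.}
Let $\varrho=(r^2+N^{-4}|v|^2)^{1/2}$, which lies in $[N^{-2},1]$. Then
$\partial_rF_0=\nu r\varrho^{\nu-2}$ lies between $\nu r$ and $N^{2-2\nu}$.
Also $|\nabla_vF_0|+|\nabla^2_vF_0|\le CN^{-4}\varrho^{\nu-2}\le CN^{-2\nu}$.
Since $r$ has no martingale part and $|w|\le2N|v|$,
\begin{equation}\label{F0}
 \D F_0\le-k\nu r^2+CN^{2-2\nu}|v|+CN^{-2\nu}.
\end{equation}

\noindent\textbf{(Step 2): the elliptic component.}
Write $F_i(z)=\varphi(P_iz)$, where $\varphi=|\cdot|^\nu$ and
$P_iz=(v_i,z/N)$. As $|P_iz|\ge1/N$, we have $|\nabla F_i|\le CN^{1-\nu}$ and
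$|\nabla^2F_i|\le CN^{2-\nu}$. So all terms not involving $B$ contribute at
most $CN^{2-\nu}$ to $\D F_i$.

For the remaining term, observe that $P_i(w,0)=\beta_iP_iz+e$ with $|e|\le4$.
Moreover $\nabla^2\varphi(a)[a,a]=-\nu(1-\nu)|a|^\nu$ and
$|\nabla^2\varphi(a)|\le C|a|^{\nu-2}$. The terms containing $e$ are thus at
most $CN|P_iz|^{\nu-1}+C|P_iz|^{\nu-2}\le CN^{2-\nu}$. With
$c_\nu=\nu(1-\nu)/2$, we obtain
\begin{equation}\label{Fi}
 \D F_i\le-c_\nu\beta_i^2F_i+CN^{2-\nu}.
\end{equation}

\noindent\textbf{(Step 3): averaging over the zeros of $\beta_i$.}
Let $\kappa=c_\nu/(32K^2)$, and put
\[
 \phi_i=\xi^x_i/\ell,\qquad \omega_i=1+\kappa N^2\ell^2\sin^2\phi_i\in[1,2].
\]
We work before the stopping time
\[
 \zeta=\inf\{t:\ |z_t|\ge\ell/40\ \text{ or }\ |X^x_t|\ge N^{-2}\ell^{-1}\}.
\]
The derivative of $\omega_i$ in $\xi^x_i$ is at most $N^2\ell\le1$ in modulus.
Before $\zeta$, its product with $b_i(X^x,u)$ is therefore bounded by $C$. The
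covariation rate of $\omega_i$ and $F_i$ is at most
$CN|\nabla F_i|\le CN^{2-\nu}$. Writing
$a_{ii}=(\sigma\sigma^\top)_{ii}\in[K^{-2},K^2]$, we deduce from (\ref{Fi})
that
\[
 \D(\omega_iF_i)\le
 \big(-c_\nu\beta_i^2+\kappa N^2a_{ii}\cos2\phi_i\big)F_i+CN^{2-\nu}.
\]
Before $\zeta$ we also have $|\beta_i/N-h'(\phi_i)|\le\frac1{20}$. If
$|\cos\phi_i|\ge\frac12$, then $|\beta_i|\ge N/4$ by (\ref{h}), and the bracket
is at most $-c_\nu N^2/32$. Otherwise $\cos2\phi_i\le-\frac12$, and it is at
most $-\kappa N^2/(2K^2)$. In both cases, with $c_1=\kappa/(2K^2)$,
\begin{equation}\label{wFi}
 \D(\omega_iF_i)\le-c_1N^2F_i+CN^{2-\nu}.
\end{equation}

\noindent\textbf{(Step 4): conclusion.}
Let $\Phi=F_0+N^{-4/3}\sum_{i\ge1}\omega_iF_i$. At $|z|=1$ we have
$\sum_{i\ge1}F_i\ge|v|$, so (\ref{F0}) and (\ref{wFi}) give
\[
 \D\Phi\le-k\nu r^2-\big(c_1N^{2/3}-CN^{2-2\nu}\big)|v|+CN^{2/3-\nu}.
\]
Recall that $\nu>\frac23$ and $r^2+|v|\ge1$. We can therefore fix $N$ so large
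that the right hand side is at most $-k\nu/2$, and $\Phi\le2$. By homogeneity,
before $\zeta$,
\[
 N^{-2}|z|^\nu\le\Phi\le2|z|^\nu,\qquad \D\Phi\le-\tfrac14k\nu\,\Phi .
\]
Thus $e^{k\nu t/4}\Phi_t$, stopped at $\zeta$, is a supermartingale. Fix
$T\in\bN$ with $2N^2e^{-k\nu T/4}\le\frac18$. Using (\ref{crude}) and
Cauchy--Schwarz on the event $\{\zeta\le T\}$,
\[
 \bE|z_T|^\nu\le\big(\tfrac18+\Lambda\,\bP(\zeta\le T)^{1/2}\big)|x-y|^\nu .
\]
The second moment of $\sup_{t\le T}|X^x_t|$ is bounded uniformly in
$x\in\mathcal B$, $u$ and $\ell$, because $|\Sigma|=|\sigma|\le K$. Together
with (\ref{crude}), this gives
\[
 \bP(\zeta\le T)\le C_{\mathcal B,T}N^4\ell^2+(40\Lambda\rho/\ell)^2 .
\]
This is at most $(8\Lambda)^{-2}$ if we take first $\ell$ and then $\rho$ small
enough.
\end{proof}

\subsection{Irreducibility for pairs of solutions}

\begin{lemma}\label{access}
There is a constant $R_0$ with the following property. Fix $N$, $\ell$, a
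bounded set $\mathcal B$ and $\eps\in(0,1)$. For every sufficiently large $T'$
there is $\delta>0$ such that, for all $x,y\in\mathcal B$,
\[
 \bP\big(|X^x_{T'}-X^y_{T'}|\le\eps,\ |X^x_{T'}|\le R_0,\ |X^y_{T'}|\le R_0\big)
 \ge\delta .
\]
\end{lemma}

\begin{proof}
Let $R=\sup_{\mathcal B}|x|$, and take any $T'\ge1$ with $e^{-kT'}R\le\eps/4$.
For $M>0$ put $d\bQ/d\bP=\exp(-MB_{T'}-M^2T'/2)$. Under $\bQ$, the drift of
$\xi$ on $[0,T']$ is $b-M\chi(\xi)$, while $W$ and $\bar W$ remain Brownian
motions.

Let $\bar\eta$ solve the second equation in (\ref{sde}) with input $\xi\equiv0$
and $\bar\eta_0=0$. Compare it, using (\ref{memory}), with the solution
restarted from $0$ at an integer time $j$. In $L^2(\bQ)$ this gives
$\|\bar\eta_{j+s}\|\le e^{-ks}\|\bar\eta_j\|+C$ for $s\le1$. Hence
$\|\bar\eta_t\|\le C_0$, where $C_0>0$ depends only on the data in Assumption
\ref{A}. We set $R_0=2C_0+1$. By (\ref{memory}) again,
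\begin{equation}\label{etabar}
 |\eta^x_t-\bar\eta_t|\le e^{-kt}R+K\int_0^t|\xi^x_s|\,ds .
\end{equation}
It\^o's formula yields
\[
 \bE^\bQ|\xi^x_t|^2+2M\,\bE^\bQ\!\int_0^t\langle\xi^x_s,\chi(\xi^x_s)\rangle\,ds
 \le R^2+C\int_0^t\big(1+\bE^\bQ|X^x_s|^2\big)ds .
\]
By (\ref{h}), $\langle\xi,\chi(\xi)\rangle\ge c\min(|\xi|,|\xi|^2)$, with $c>0$
depending on $N$ and $\ell$. By (\ref{etabar}) and Gr\"onwall's lemma, both
sides above, and also $\bE^\bQ|X^x_t|^2$, are bounded on $[0,T']$ independently
of $M$. It follows that $\bE^\bQ\int_0^{T'}|\xi^x_s|\,ds\to0$ as $M\to\infty$,
uniformly in $x\in\mathcal B$ and $u$.

To treat the terminal value, let $\psi(\xi)=(1+|\xi|^2)^{1/2}-1\le|\xi|$. Since
$\langle\nabla\psi,\chi\rangle\ge0$, we have
$\bE^\bQ\psi(\xi^x_{T'})\le\bE^\bQ\psi(\xi^x_t)+C'(T'-t)$, with $C'$
independent of $M$. Average over $t\in[T'-\tau,T']$, and let $M\to\infty$ and
then $\tau\to0$. This shows that $\xi^x_{T'}\to0$ in $\bQ$-probability, again
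uniformly.

In view of (\ref{etabar}), we can fix $M$ such that, with $\bQ$-probability at
least $\frac34$, both $X^x_{T'}$ and $X^y_{T'}$ lie within $\eps/2$ of
$(0,\bar\eta_{T'})$. Also $\bQ(|\bar\eta_{T'}|\le2C_0)\ge\frac34$. The required
event thus has $\bQ$-probability at least $\frac12$. By Cauchy--Schwarz, its
$\bP$-probability is at least $\frac14e^{-M^2T'}$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Under Assumption \ref{A}, the following are equivalent.
\begin{enumerate}[(i)]
\item The system is exponentially recurrent.
\item Some realisation is metrically dissipative.
\item Some realisation with $n+1$ noises is metrically dissipative.
\end{enumerate}
In (iii) one can take (\ref{Sigma}), with a suitable $N$ and any sufficiently
small $\ell$. There are then $p\in(0,1)$ and $c,C>0$ such that, for all $x,y$,
all $t\ge0$ and all controls,
\begin{equation}\label{est}
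 \bE|X^{x,u}_t-X^{y,u}_t|^p\le Ce^{-ct}\big(V(x)+V(y)\big)\min(1,|x-y|^p),
\end{equation}
and the metric is comparable to $|x-y|^p$ on bounded sets. If the drift is
weakly dissipative, then any $p\in(0,1)$ can be prescribed, with $V=1+|x|^q$.
The realisation and $q$ depend on $p$.
\end{theorem}

We first record how a moment estimate produces a metric.

\begin{lemma}\label{metric}
Suppose a realisation satisfies $\bE|X^x_t-X^y_t|^p\le e^{-2ct}\varpi(x,y)$ for
all $x,y,t,u$. Here $p\in(0,1]$, $c>0$, and $\varpi(x,y)/|x-y|^p$ is bounded on
bounded sets. Then (\ref{contr}) holds for a continuous metric with
$|x-y|^p\le d(x,y)\le C\varpi(x,y)$.
\end{lemma}

\begin{proof}
For a control $u$ and a bounded stopping time $\tau$, let
\[
 d_{u,\tau}(x,y)=\bE\big[e^{c\tau}|X^{x,u}_\tau-X^{y,u}_\tau|^p\big],
 \qquad d=\sup_{u,\tau}d_{u,\tau}.
\]
Each $d_{u,\tau}$ is a pseudometric, and $\tau=0$ gives the lower bound. The
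coefficients are Lipschitz, so
$\bE\sup_{[j,j+1]}|X^x-X^y|^p\le C\,\bE|X^x_j-X^y_j|^p$. Summing over $j$ gives
the upper bound. In particular $d$ is a continuous metric, and the
$d_{u,\tau}$ are equicontinuous.

Given $\eps>0$, separability provides a Borel partition $(B_j)_{j\ge1}$ of
$\X^2$ and pairs $(u^j,\tau^j)$ with $d_{u^j,\tau^j}\ge d-\eps$ on $B_j$.
Follow a given control up to time $t$. If $(X^x_t,X^y_t)\in B_j$ with
$j\le j_0$, continue with an independent copy of $(u^j,\tau^j)$ and its noise.
Otherwise stop. This defines a control and a bounded stopping time, whence
\[
 d(x,y)\ge e^{ct}\,\bE\big[(d(X^x_t,X^y_t)-\eps)\,;\
 (X^x_t,X^y_t)\in B_1\cup\dots\cup B_{j_0}\big].
\]
Let $j_0\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (iii) implies (ii). If (ii) holds, put $V=1+d(\cdot,0)$. Then
$V\ge1+|x|^p$ and
\[
 \bE V(X^x_1)\le1+e^{-c}d(x,0)+\bE\,d(X^0_1,0).
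\]
This gives (i), since the laws do not depend on the realisation. Now assume
(i). It suffices to prove (\ref{est}). Lemma \ref{metric} then supplies the
metric, and $\bE\,d(X^0_1,0)\le C(\bE V(X^0_1)+V(0))$ is bounded in $u$.

\medskip\noindent\textbf{(Step 1): parameters.}
Let $\bV(x,y)=V(x)+V(y)$. For functions on $\X^2$, a subscript $t$ denotes
evaluation at $(X^x_t,X^y_t)$. By iteration, there is $C_1$ such that
\[
 \bE\bV_j\le\gamma\bV+C_1\qquad\text{for all integers $j\ge1$.}
\]
We need $\nu\in(\frac23,1)$, with $N,T,\Lambda$ as in Lemma \ref{local}, and
$\alpha\in(0,1)$ such that
\begin{equation}\label{param}
 \Lambda^\alpha\gamma^{1-\alpha}<1,\qquad p:=\nu\alpha^2\le q(1-\alpha).
\end{equation}
In general we take $\nu=\frac34$ and $\alpha$ small. If the drift is weakly
dissipative and $p$ is prescribed, we take $\nu\in(\max(p,\frac23),1)$ and
$\alpha=\sqrt{p/\nu}$. As $\Lambda$ does not depend on $V$, Lemma \ref{weak}
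gives (\ref{param}) for large $q$.

Choose in turn $\gamma_1\in(\gamma,1)$, $M_1>0$ and $R>0$ such that
\[
 \theta:=\max\big\{\Lambda^\alpha\gamma_1^{1-\alpha},\
 4^{-\alpha}(1+C_1/M_1)^{1-\alpha}\big\}<1
\]
and
\begin{equation}\label{R}
 \gamma\bV+C_1+M_1\le\gamma_1(\bV+M_1)\qquad\text{whenever }\bV>R .
\end{equation}
Take $\ell$ and $\rho$ from Lemma \ref{local}(ii), for the bounded set
$\mathcal B=\{V\le R\}$.

\medskip\noindent\textbf{(Step 2): nearby points.}
Define
\[
 \Psi(x,y)=\big(|x-y|/\rho\big)^{\nu\alpha}(\bV+M_1)^{1-\alpha},\qquad
 D=\min(1,\Psi).
\]
If $D<1$, then $|x-y|<\rho$. In this case H\"older's inequality gives
\[
 \bE\Psi_T\le\rho^{-\nu\alpha}\big(\bE|X^x_T-X^y_T|^\nu\big)^\alpha
 \big(\bE\bV_T+M_1\big)^{1-\alpha}\le\theta\Psi .
\]
Here we used Lemma \ref{local}(ii) if $\bV\le R$, and Lemma \ref{local}(i) with
(\ref{R}) if $\bV>R$. So $\bE D_T\le\theta D$ when $D<1$, and $\bE D_T\le D$
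always. By conditioning, $\bE D_{jT}$ is nonincreasing in $j$.

\medskip\noindent\textbf{(Step 3): bounded sets.}
Choose $\eps$ so small that $D(x,y)\le\frac12$ whenever $|x-y|\le\eps$ and
$|x|,|y|\le R_0$. Apply Lemma \ref{access}, with $T'$ a multiple of $T$. If
$\bV\le R$, then $\bE D_{T'}\le1-\delta/2$. Combining this with Step 2, and
setting $\theta_1=\max(\theta,1-\delta/2)$, we obtain
\[
 \bE D_{T'}\le\theta_1D\quad\text{if }\bV\le R,\qquad
 \bE D_{T'}\le D\quad\text{always.}
\]

\noindent\textbf{(Step 4): all points.}
Choose $M_2$ with $\theta_1^\alpha(1+C_1/M_2)^{1-\alpha}<1$, and let
$\Theta=D^\alpha(\bV+M_2)^{1-\alpha}$. If $\bV>R$, then (\ref{R}) implies
\[
 \bE\bV_{T'}+M_2\le\gamma_1\bV+M_2\le\frac{\gamma_1R+M_2}{R+M_2}\,(\bV+M_2).
\]
H\"older's inequality, applied separately for $\bV\le R$ and $\bV>R$, now gives
$\bE\Theta_{T'}\le\theta_2\Theta$ on all of $\X^2$, for some $\theta_2<1$.
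Hence $\bE\Theta_{jT'}\le\theta_2^j\Theta$. Finally,
\[
 C^{-1}|x-y|^p\le\Theta(x,y)\le C\,\bV(x,y)\min(1,|x-y|^p).
\]
The upper bound holds because $\alpha(1-\alpha)+1-\alpha\le1$. The lower bound
is clear if $D<1$. If $D=1$, it follows from $V\ge1+|x|^q$ and
$p\le q(1-\alpha)$. This proves (\ref{est}) at multiples of $T'$, and the
Lipschitz property of the coefficients extends it to all times.
\end{proof}

\section{Connection to ergodic control and adjoint BSDEs}

\subsection{Stability of the ergodic cost}

\begin{corollary}\label{cost}
Suppose Assumption \ref{A} holds and the drift is weakly dissipative. Fix
$p\in(0,1)$ and use the realisation of Theorem \ref{main}. Let $L$ be Borel,
bounded, and Lipschitz in $x$ uniformly in $u$. Then:
\begin{enumerate}[(i)]
\item For every control, $J(x,u)=J(u)$ does not depend on $x$.
\item For two controls on the same space,
\[
 |J(u)-J(\tilde u)|\le C\Big(\limsup_{T\to\infty}\frac1T\int_0^T
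 \bP(u_t\ne\tilde u_t)\,dt\Big)^{p/4}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $|L(x,u)-L(y,u)|\le C|x-y|^p$, so (i) follows from (\ref{est}).

For (ii), let $X^{(j)}$ start at $0$, and use $\tilde u$ up to time $j$ and $u$
afterwards. By Lemma \ref{weak}, each moment of $X^{(j)}_t$ is bounded
uniformly in $j$ and $t$. Let $\pi_j=\int_j^{j+1}\bP(u_t\ne\tilde u_t)\,dt$.
For $t\in[j,j+1]$, Gr\"onwall's lemma and Cauchy--Schwarz give
\[
 \bE|X^{(j+1)}_t-X^{(j)}_t|^2
 \le C\,\bE\int_j^{j+1}(1+|X^{(j+1)}_s|^2)\mathbf 1_{u_s\ne\tilde u_s}\,ds
 \le C\pi_j^{1/2}.
\]
After time $j+1$ both processes use $u$. By (\ref{est}) and Cauchy--Schwarz,
$\bE|X^{(j+1)}_t-X^{(j)}_t|^p\le Ce^{-c(t-j)}\pi_j^{p/4}$ for all $t\ge j$.
Telescoping, we obtain
\[
 \bE|X^{0,\tilde u}_t-X^{0,u}_t|^p\le C\sum_{j<t}e^{-c(t-j)}\pi_j^{p/4}.
\]
Average over $t$, and use Jensen's inequality and the boundedness of $L$.
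\end{proof}

\subsection{The adjoint BSDE in infinite horizon}\label{sadj}

From now on $H=\{0\}$. Fix any realisation $\Sigma$, with columns $\Sigma_l$
and driving noise $W$. In this subsection $b$ and $\Sigma$ are $C^1$ in $x$.
The adjoint equation of \cite{CF} is
\begin{equation}\label{bsde}
 -dY_t=\Big(\nabla_xb^\top Y_t+\sum_l\nabla_x\Sigma_l^\top Z^l_t+g_t\Big)dt
 -Z_t\,dW_t-dM_t,\qquad t\ge0 .
\end{equation}
The coefficients are evaluated at $(X_t,u_t)$, and $g_t$ is the gradient of the
running cost. The martingale $M$ is orthogonal to $W$ and starts at zero. It is
absent in a Brownian filtration. Solutions are square integrable on finite
intervals.

We call (\ref{bsde}) \emph{well posed} if it has exactly one solution with $Y$
bounded, for every control, every $\F_0$-measurable initial state and every
bounded predictable $g$. The following is a version for (\ref{bsde}) of the
theorems of Perron \cite{Perron} and Datko \cite{Datko}.

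\begin{theorem}\label{adjoint}
Let $H=\{0\}$, and let $b$ and $\Sigma$ be $C^1$ in $x$. The following are
equivalent.
\begin{enumerate}[(i)]
\item The adjoint equation is well posed.
\item There are $c,C>0$ with $\bE|X^{x,u}_t-X^{y,u}_t|\le Ce^{-ct}|x-y|$ for
all $x,y,t,u$.
\item The realisation is dissipative in a metric with
$|x-y|\le d(x,y)\le C|x-y|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{metric} shows that (ii) implies (iii), and the converse is clear.
Let $\Gamma_{t,s}$ be the fundamental matrix of the linearised state equation.
The map $x\mapsto X^x_t$ is differentiable in $L^2$, with derivative
$\Gamma_{0,t}$. Differentiating, or integrating along segments, we see that
(ii) is equivalent to a uniform bound $\bE|\Gamma_{0,t}|\le Ce^{-ct}$. By the
standard representation of linear BSDEs, a bounded $Y$ solves (\ref{bsde})
exactly when
\begin{equation}\label{rep}
 Y_t=\bE\Big[\Gamma_{t,T}^\top Y_T+\int_t^T\Gamma_{t,s}^\top g_s\,ds\,\Big|\,\F_t\Big]
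 \qquad\text{for all }t\le T .
\end{equation}
Under (ii), letting $T\to\infty$ shows that
$Y_t=\bE[\int_t^\infty\Gamma_{t,s}^\top g_s\,ds\,|\,\F_t]$ is the unique
bounded solution.

Now assume (i). We claim that $\bE\int_0^\infty|\Gamma_{0,t}e|\,dt$ is bounded
over all $x$, $u$ and unit vectors $e$. If not, choose $x_j,u^j,e_j$ and
$T_j<\infty$ with $\bE\int_0^{T_j}|\Gamma_{0,t}e_j|\,dt\ge j$. Form the
disjoint union of the underlying spaces, making the $j$-th an event in $\F_0$
of probability $2^{-j}$. On this event put
\[
 g_t=\mathbf 1_{t\le T_j}\,\Gamma_{0,t}e_j/|\Gamma_{0,t}e_j| .
\]
By existence, there is a bounded solution $Y$ on the union. By uniqueness, its
restriction to the $j$-th space is the bounded solution that vanishes after
$T_j$. On that space (\ref{rep}) gives $\bE\langle Y_0,e_j\rangle\ge j$. This
contradicts boundedness, and proves the claim.

Let $\varphi(t)=\bE|\Gamma_{0,t}e|$. Conditioning on $\F_t$, the claim gives
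$\int_t^\infty\varphi\le C\varphi(t)$, and hence
$\int_t^\infty\varphi\le Ce^{-t/C}$. The linearised coefficients are bounded,
so $\varphi(t+1)\le C'\int_t^{t+1}\varphi$. Thus $\varphi$ decays
exponentially, uniformly in $x,u$ and $e$.
\end{proof}

\begin{remark}
Strong dissipativity of the drift alone does not imply these conditions, so the
uniqueness assertion of \cite[Theorem 4]{CF} needs a further hypothesis when
$n\ge2$. Take $n=2$, $\U=\bR$, $b=-x$, $g=0$ and $e(u)=(\cos u,\sin u)^\top$.
Let $\sigma(x,u)$ be the rotation through the angle $2\langle e(u),x\rangle$,
and let $du_t=2e(u_t)^\top\sigma(X_t,u_t)\,dW_t$. Then $Y_t=\exp(-t)\,e(u_t)$
satisfies $dY=-3Y\,dt+Z\,dW$, with $\sum_l\nabla_x\sigma_l^\top Z^l=4Y$. It is
therefore a nonzero bounded solution of (\ref{bsde}).
\end{remark}

\subsection{Sharpness}

We consider two obstructions, for an initial point $x$ and a control $u$:
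\begin{align}
 &\liminf_{y\to x}\frac{\bE|X^x_t-X^y_t|}{|x-y|}\ge c_0e^{ct}
 &&\text{for all $t$, with $c_0,c>0$;}\label{ob1}\\
 &\sup_{t\ge0}\bE|X^x_t-X^y_t|^{-\theta}<\infty
 &&\text{for all $y\ne x$, with $\theta>0$.}\label{ob2}
\end{align}
The first excludes (\ref{est}) with $p=1$. For $C^1$ coefficients it also
excludes a well posed adjoint, by Theorem \ref{adjoint}. The second excludes
convergence of $X^x_t-X^y_t$ to zero in probability, and hence metric
dissipativity.

\begin{theorem}\label{sharp}
\begin{enumerate}[(i)]
\item Let $n\ge1$, $\U=\bR^n$, $\sigma=I$ and $b_i(x,u)=-x_i+2\sin(x_i-u_i)$.
This drift is weakly dissipative. For every realisation and every $x$ there is
a control for which (\ref{ob1}) holds. If the realisation has $n$ noises, then
(\ref{ob2}) holds for this control too.
\item For $n\ge3$ there is an uncontrolled, exponentially recurrent diffusion
on $\bR^n$, satisfying Assumption \ref{A}, for which the same conclusions hold
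for every smooth realisation with bounded derivatives.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a calculation. Suppose $dv=\mu\,dt+S\,dW$, where
$\langle\mu,v\rangle\ge c|v|^2$ and $|S|\le C|v|$. Suppose also that the
nonzero singular values of $S$ occur in equal pairs, so that
$|S^\top v|^2\le\frac12|S|^2|v|^2$. Then, for small $\theta>0$,
\begin{equation}\label{neg}
 \frac{\D|v|^{-\theta}}{|v|^{-\theta}}
 =-\theta\frac{\langle\mu,v\rangle}{|v|^2}-\frac\theta2\frac{|S|^2}{|v|^2}
 +\frac{\theta(\theta+2)}2\frac{|S^\top v|^2}{|v|^4}\le-\frac{c\theta}2 .
\end{equation}

(i) For $\sigma=I$, taking $u$ to be the Ornstein--Uhlenbeck process
$du=-u\,dt+dW$, $u_0=x$, gives $X^x=u$. The laws of $(X,u)$ do not depend on
the realisation, so every realisation has a control with $u=X^x$. For this
control, $v=X^y-X^x$ has drift $\mu_i=-v_i+2\sin v_i=v_i+O(|v|^2)$. Therefore
$\bE v_t=e^tv_0+O(|v_0|^2)$ for fixed $t$, which gives (\ref{ob1}).

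With $n$ noises, $\Sigma$ is orthogonal and continuous in $x$. Hence
\[
 S=\Sigma(X^y,u)-\Sigma(X^x,u)=(O-I)\,\Sigma(X^x,u),\qquad O\in SO(n).
\]
The normal form of a rotation shows that the nonzero singular values of $S$
occur in pairs. Also $\langle\mu,v\rangle\ge\frac12|v|^2$ for $|v|\le1$. So
(\ref{neg}) applies for $|v|\le1$, and everywhere
$\D|v|^{-\theta}\le-\frac\theta4|v|^{-\theta}+C$. This gives (\ref{ob2}).

\medskip
(ii) By Lohkamp's theorem \cite{Lohkamp}, every closed manifold of dimension at
least three has a metric of negative Ricci curvature. Lift one from the torus,
to obtain a periodic metric $\mathsf g$ on $\bR^n$ with
$\mathrm{Ric}\le-4c\,\mathsf g$. Let $U=\eps(1+|x|^2)^{1/2}$, with $\eps$ so
small that $\mathrm{Hess}_{\mathsf g}U\le c\,\mathsf g$. Consider the diffusion
with generator $\mathcal L=\frac12\Delta_{\mathsf g}-\nabla_{\mathsf g}U$. Its
coefficients and all their derivatives are bounded, and it is reversible for
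$e^{-2U}d\mathrm{vol}_{\mathsf g}$.

The log-concave measure $e^{-2U}dx$ satisfies a Poincar\'e inequality
\cite{Bobkov}, and this persists under bounded changes of density and metric.
For such reversible, uniformly elliptic generators, the Poincar\'e inequality
yields a smooth $V\ge1$ and $\lambda>0$ with $\mathcal LV\le-\lambda V$ outside
a ball \cite[Theorem 2.3]{CGZ}. Then $V(x)\ge\bE e^{\lambda\tau}$, where $\tau$
is the hitting time of the ball. As the coefficients are bounded, $V$ grows at
least linearly. So a multiple of $V$ satisfies Definition \ref{rec}.

For a smooth realisation, $w_t=\Gamma_{0,t}w_0$ satisfies the covariant It\^o
equation (see \cite{Elworthy})
\[
 Dw=\sum_l\nabla_w\Sigma_l\,dW^l
 -\big(\tfrac12\mathrm{Ric}+\mathrm{Hess}_{\mathsf g}U\big)w\,dt ,
\]
where $\nabla$ is the Levi-Civita connection. In a parallel frame, its drift
satisfies $\langle\mu,w\rangle\ge c|w|^2$. Hence $e^{-ct}|w_t|_{\mathsf g}$ is
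a submartingale, and (\ref{ob1}) follows.

With $n$ noises, the $\Sigma_l$ form an orthonormal frame. The matrix
$(\mathsf g(\nabla_w\Sigma_l,\Sigma_j))_{j,l}$ is then antisymmetric, so its
nonzero singular values occur in pairs, and (\ref{neg}) holds for
$|w|_{\mathsf g}^{-\theta}$. The coefficients of $v=X^y-X^x$ differ from those
of the linearised equation by $O(|v|^2)$. Thus
$F=|v|_{\mathsf g(X^x)}^{-\theta}$ satisfies $\D F\le-\frac14c\theta F$ for
small $|v|$. Elsewhere $F$ and $\D F$ are bounded, and (\ref{ob2}) follows as
before.
\end{proof}

\begin{remark}
In example (i), take the original noise, $L(x,u)=\min(1,|x-u|)$ and $u=X^x$.
Then $J(x,u)=0$, whereas (\ref{ob2}) gives $J(y,u)>0$ for every $y\ne x$. So
Corollary \ref{cost} is false without the change of noise.
\end{remark}

\section{Conclusion}

For effectively elliptic controlled diffusions with Lipschitz coefficients,
exponential recurrence is equivalent to metric dissipativity of some
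realisation, and one extra Brownian motion is enough to obtain it. In the
elliptic $C^1$ case the classical adjoint equation asks for strictly more,
namely dissipativity in a metric comparable to the Euclidean one. A weakly
dissipative system can reach every exponent $p<1$, but in general not $p=1$. It
would be interesting to characterise, in terms of the generator alone, the
systems that have a realisation with a well posed adjoint.

\end{document}
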